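# Covariate Adjustment under Unknown Interference by Deliberate Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators motivated by higher-order influence functions (HOIF) adjust a randomized experiment with $n$ units for $p=o(n)$ covariates at no first-order cost. Their correction term, however, becomes biased when units affect one another, whereas the unadjusted estimator does not. We ask whether an adjusted estimator can be equally robust. It can, but only if the design makes the covariates *less* balanced than coin flips do. We draw the propensity scores at random from the covariate space and add one explicit term to the adjusted estimator. The result is exactly unbiased for the direct effect under arbitrary unknown interference. Under bounded interference it has the precision of the best linear adjustment whenever the largest leverage $\kappa$ tends to zero. Among all designs and estimators that are unbiased under interference, the smallest excess variance under the sharp null is $\sqrt\kappa+O(\kappa)$ times the unadjusted variance, and our procedure attains it. In a model with local spillovers, it is also second-order minimax among all procedures, biased or not. In that model, once $p$ is well beyond $\sqrt n$, no estimator gains anything from the covariates under Bernoulli sampling, complete randomization, rerandomization or blocking.

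**Keywords:** Covariate adjustment, Experimental design, Higher-order influence functions, Interference

## 1 Introduction

The unadjusted estimator in a randomized experiment needs few assumptions. It does not even require that a unit's outcome be unaffected by the treatments of others. Under Bernoulli sampling, its Horvitz–Thompson form is unbiased for an average direct effect whatever the spillovers may be (Sävje et al., 2021). This matters because spillovers within households, clinics or schools are seldom recorded.

Covariate adjustment makes the estimator more precise (Lin, 2013). With many covariates, least squares adjustment has a bias of order $p/n$, which exceeds the standard error when $p\gg\sqrt n$. Lei and Ding (2021), Chang et al. (2024) and Lu et al. (2025) developed corrections, the last covering $p=o(n)$. Zhao, Wang, Liu and Zhang (2024), henceforth ZWLZ, traced these corrections to the HOIF theory of Robins et al. (2008). Their estimator subtracts from the unadjusted one a second-order $U$-statistic whose kernel is the hat matrix without its diagonal. The bias comes from the dependence of each outcome on its own treatment, so deleting the diagonal removes it.

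Under interference, off-diagonal entries cause bias as well. Adjustment methods that use a known network are available. Lu et al. (2024) work under approximate neighborhood interference, and Yu et al. (2026) obtain unbiasedness by excluding neighborhoods from the training sample. Yuan et al. (2026) are largely agnostic about the network and use the covariates through rerandomization. Balancing has risks too: Sävje et al. (2021) show that pairing can destabilize the usual estimators when spillovers align with the pairs.

This suggests the following question: *can one have the precision of the HOIF-motivated estimator together with the robustness of the unadjusted one, knowing nothing about who affects whom?* We show that one can, and we determine the cost.

### Main contributions and organization

1. We give a design and a closed-form adjusted estimator that is exactly unbiased under arbitrary interference (Theorem 1). It needs neither a network nor sample splitting. Under bounded interference it matches the oracle adjustment for every covariate matrix with vanishing leverages (Theorem 2).

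2. We characterize the variances attainable by procedures that are unbiased under interference (Theorem 3). The variance matrix is at least the *inverse* of the second-moment matrix of the assignment, so precision requires imbalance. For least squares adjustment, the sharp price is $\sqrt\kappa$.

3. We show that these conclusions are not artifacts of exact unbiasedness, by computing a minimax risk over all designs and all estimators to second order (Theorem 4).

Section 2 gives the setup, and Section 3 explains the construction and its antecedents. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Notation and Basic Setup

### Notation

Let $H$ be the orthogonal projection onto the column space of the fixed covariate matrix. The covariates may be centered, as in ZWLZ, or may include an intercept. Write
$$p=\operatorname{tr}H\in\{1,\dots,n-1\},\qquad \alpha=p/n,\qquad \kappa=\max_iH_{ii}\ge\alpha .$$
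Assumption 2 of ZWLZ implies $\kappa=O(\alpha)$. We use $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product and $\preceq$ for the positive semidefinite order. The letter $C$ denotes an absolute constant that may change between lines.

### Basic Setup

Treatments are coded as $z\in\{-1,1\}^n$. The potential outcomes form an arbitrary fixed function $y:\{-1,1\}^n\to\mathbb R^n$, and we observe $y=y(z)$. For a function $f$ of the assignment, let
$$\partial_jf(z)=\tfrac12\{f(z^{j\to1})-f(z^{j\to-1})\},$$
where $z^{j\to a}$ is $z$ with its $j$th entry set to $a$. Then $y_i=m_i+z_id_i$, where $d_i=\partial_iy_i$ and neither $m_i$ nor $d_i$ depends on $z_i$. The target is the average direct effect
$$\tau(z)=\frac2n\sum_{i=1}^nd_i(z).$$
This is the assignment-conditional average treatment effect of Sävje et al. (2021). Its mean is their expected average treatment effect. It is a constant, the same for every design, when there is no interference or when spillovers do not modify the direct effects.

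A *procedure* consists of a design and an estimator. The design is a law for $(z,\omega)$, where $\omega$ is auxiliary randomness that affects outcomes only through $z$. The estimator $T$ is a measurable function of $(z,\omega,y(z))$. Both may depend on the covariates. A procedure is *bias-free* if $\mathbb E\{T-\tau(z)\}=0$ for every function $y$.

Let $\mathbb E_0$ denote expectation under Bernoulli sampling with probability $1/2$. At this allocation, the unadjusted estimator and the difference of the two arm-specific estimators of ZWLZ are
$$\hat\tau_{\rm unadj}=\frac2nz^\top y,\qquad \hat\tau_{\rm adj,2}=\hat\tau_{\rm unadj}-\frac2n\sum_{i\ne j}z_iH_{ij}y_j .$$

## 3 Adjustment by Deliberate Imbalance: Statistical Intuition

Since $\mathbb E_0(z_if)=\mathbb E_0\,\partial_if$, the unadjusted estimator is bias-free under Bernoulli sampling, while
$$\mathbb E_0\{\hat\tau_{\rm adj,2}-\tau(z)\}=-\frac2n\sum_{i\ne j}H_{ij}\,\mathbb E_0\,\partial_iy_j. \tag{1}$$
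The HOIF correction thus estimates a weighted average spillover effect, of the kind studied by Hu et al. (2022).

For example, let the covariates indicate $p$ strata, and let $y(z)=\mu+\theta Hz$. Each outcome then responds linearly to the treated fraction of its stratum. The bias (1) has magnitude at least $2|\theta|(1-\kappa)p/n$. This is the order of bias that deleting the diagonal was meant to remove.

Without a network we do not know which other entries to delete. We can instead estimate their total contribution. The sum in (1) measures how outcomes respond when treatment probabilities move along the covariates, and the experimenter can make such moves.

### The randomized propensity design

Let $\psi$ be the odd function with $\psi'(x)=\min\{1,(2-2|x|)_+\}$. Then $\psi(x)=x$ for $|x|\le1/2$, and $|\psi(x)|\le\min\{|x|,3/4\}$ for all $x$. Given a matrix $K\succeq0$, the design $\mathrm{RP}(K)$ has two steps.

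1. Draw $v\sim N(0,K)$, and set $\psi_i=\psi(v_i)$ and $\psi_i'=\psi'(v_i)$.
2. Given $v$, treat the units independently, unit $i$ with probability $(1+\psi_i)/2$.

These probabilities lie in $[1/8,7/8]$, and each unit has marginal probability $1/2$. Define
$$w_i=\frac{z_i}{1+z_i\psi_i},\qquad S=K(\psi'\circ w)-v,\qquad \hat\tau(\lambda)=\frac2n\left(w^\top y-S^\top\lambda\right).$$
Here $2w^\top y/n$ is the inverse probability weighted estimator, and $K\lambda$ plays the role of the fitted values. Our main choice is $K=\beta H$ and $\lambda=y/\beta$, with $1\le\beta\le1/\kappa$. It gives
$$\hat\tau_{\rm rp}=\frac2n\sum_iw_iy_i-\frac2n\sum_{i,j}\psi_i'w_iH_{ij}y_j+\frac{2}{n\beta}\sum_iv_iy_i. \tag{2}$$

The double sum is the usual adjustment, diagonal included. By Gaussian integration by parts (Stein, 1981), its mean is cancelled exactly by the last term. That term therefore removes the own-observation bias and the spillover bias together. Its relative variance is of order $1/\beta$, while the unequal weights add a relative variance of order $\beta\kappa$. Both vanish when $1\ll\beta\ll1/\kappa$.

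The following lemma makes this precise.

**Lemma 1.** *Under $\mathrm{RP}(K)$, for every assignment $z$,*
$$\mathbb E(S\mid z)=0,\qquad \mathbb E(SS^\top\mid z)\preceq K+4K^2 .$$

The observed outcomes are a function of $z$, however the units interfere. Hence $S$ has mean zero given all treatments and outcomes.

**Remark 1 (Antecedents).** For stratum indicators, $\mathrm{RP}(\beta H)$ is a randomized saturation design (Hudgens and Halloran, 2008; Baird et al., 2018). Wager and Xu (2021) and Viviano and Rudder (2020) use small perturbations of a policy to estimate marginal effects under interference. Those works aim to learn spillover or policy effects. Here the perturbation serves to make adjustment for the direct effect valid, and no partition into non-interfering clusters is assumed. The vector $S$ is a linear transform of the posterior score of the latent Gaussian vector. Scores are standard control variates in Monte Carlo integration (Assaraf and Caffarel, 1999).

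## 4 Adjustment by Deliberate Imbalance: Theoretical Results

### 4.1 Statistical Properties of the Proposed Estimator

The first result places no restriction on the outcomes or the covariates.

**Theorem 1.** *Under $\mathrm{RP}(K)$, let $\lambda$ be any function of the covariates, treatments and observed outcomes that does not use $v$.*

1. *The estimator $\hat\tau(\lambda)$ is bias-free. In particular, so is $\hat\tau_{\rm rp}$.*
2. *For every fixed $\lambda_0\in\mathbb R^n$,*
$$\mathbb E\{\hat\tau(\lambda)-\hat\tau(\lambda_0)\}^2\le\frac4{n^2}\,\mathbb E\left[(\lambda-\lambda_0)^\top(K+4K^2)(\lambda-\lambda_0)\right].$$

When $K=\beta H$ with $\beta\ge1$, the bound is at most $20n^{-2}\,\mathbb E\|K\lambda-K\lambda_0\|^2$. Only the in-sample error of the fitted values enters. An analyst who has not seen $v$ may even select among the covariates after looking at the unblinded outcomes, without creating bias.

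Precision requires some limit on the interference.

**Assumption 1.** The matrix $\Gamma_{ij}=\max_z|\partial_jy_i(z)|$ has all row and column sums at most $\gamma$. The vector $\mu=\mathbb E_0y$ satisfies $\|\mu\|^2\le B^2n$.

This permits nonlinear spillovers on an unknown network of bounded degree, as well as weak spillovers between all pairs. Neither $\gamma$ nor $B$ needs to be known.

Our benchmark is the oracle in a Bernoulli experiment with assignment $z^0$:
$$\tilde\tau=\frac2n(z^0)^\top\{y(z^0)-H\mu\}.$$
Subtracting a fixed vector $g$ from the outcomes changes the mean squared error about $\tau(z^0)$ by $4n^{-2}(\|g\|^2-2g^\top\mu)$. Thus $H\mu$ is the best fixed linear adjustment, and it gains $4n^{-2}\|H\mu\|^2$ over $\hat\tau_{\rm unadj}$.

**Theorem 2.** *Suppose Assumption 1 holds and $1\le\beta\le1/\kappa$. The design $\mathrm{RP}(\beta H)$ can be coupled with Bernoulli sampling so that*
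$$n\,\mathbb E\Big[\{\hat\tau_{\rm rp}-\tau(z)\}-\{\tilde\tau-\tau(z^0)\}\Big]^2\le C(B^2+\gamma^2)\left(\sqrt{\beta\kappa}+\frac1\beta\right).$$
*If $B$ and $\gamma$ are bounded, $\kappa\to0$ and $\beta=\kappa^{-1/2}$, then the two mean squared errors differ by $o(1/n)$.*

Under the leverage condition of ZWLZ, this covers the whole range $p=o(n)$. Wald intervals are valid when the individual spillovers are weak, as they are in the stratified example of Section 3.

**Corollary 1.** *In the asymptotic setting of Theorem 2, let $e=(I-H)\mu$ and $\sigma^2=\|e\|^2/n$. Suppose that $\liminf\sigma>0$, $\max_i|e_i|=o(\sqrt n)$ and $\sum_{i\ne j}\Gamma_{ij}^2=o(n)$. Then*
$$\frac{\sqrt n\,\{\hat\tau_{\rm rp}-\tau(z)\}}{2\sigma}\rightsquigarrow N(0,1),$$
*and $\hat\sigma=n^{-1/2}\|(I-H)(y-\hat\tau_{\rm rp}z/2)\|$ satisfies $\hat\sigma\ge\sigma-o_{\mathbb P}(1)$.*

### 4.2 The Price of Being Bias-Free

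Say that a procedure *attains* a symmetric matrix $V$ if
$$\mathbb ET^2\le4n^{-2}\mu^\top V\mu\quad\text{under every sharp null } y(z)\equiv\mu.$$
The unadjusted estimator under Bernoulli sampling attains $I$, and the least squares oracle corresponds to $I-H$. For a benchmark $0\preceq V\preceq I$, define
$$r^*(V)=\inf\{r>0:\text{some bias-free procedure attains }V+rI\},$$
$$r(V)=\inf\{r>0:\ \max_i\,[(V+rI)^{-1}]_{ii}\le1\}.$$

**Theorem 3.**

1. *Suppose a procedure attains $V$ and is unbiased for all outcomes of the form $y(z)=\mu+Gz$. Then $\Sigma=\mathbb Ezz^\top$ is invertible and*
$$V\succeq\Sigma^{-1}.$$
2. *For every $0\preceq V\preceq I$, we have $r(V)\le r^*(V)\le r(V)+Cr(V)^2$.*
3. *For every covariate matrix,*
$$\sqrt\kappa\le r^*(I-H)\le\sqrt\kappa+C\kappa .$$
*The upper bound is attained by $\hat\tau_{\rm rp}$ with $\beta=\kappa^{-1/2}$.*

Under Bernoulli sampling $\Sigma=I$, so a bias-free estimator can attain no matrix smaller than $I$ in any direction. For comparison, $\hat\tau_{\rm adj,2}$ attains $I-H+3\kappa I$ under that design. Robustness to interference raises the excess from order $\kappa$ to $\sqrt\kappa$.

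**Remark 2 (Balance and its inverse).** Under the sharp null, $\hat\tau_{\rm unadj}$ has mean squared error $4n^{-2}\mu^\top\Sigma\mu$. Designs such as the Gram–Schmidt walk therefore make $\Sigma$ small along the covariates (Harshaw et al., 2024). Part 1 reverses this prescription. The weights $\Sigma^{-1}z$ are familiar from pseudoinverse estimators for linear outcome models (Swaminathan et al., 2017). Part 1 shows that nonlinear estimators cannot improve on them. Part 2 shows that protection against *all* nonlinear interference costs only a second-order term more.

Part 2 also covers $p>n$. For a covariate matrix $X$ with rows $x_i$, the ridge benchmark $V=(I+XX^\top/\nu)^{-1}$ has $r(V)\le\max_i\|x_i\|^2/\nu$, because $V+rI\succeq(1+r)V$.

### 4.3 Optimality among All Designs and Estimators

One might hope to avoid these costs by tolerating a small bias. To examine this, consider
$$y(z)=\mu+\theta_1Hz+\theta_0(I-H)z,\qquad \mu\sim N\Big(0,\ \frac\rho\alpha H+\frac{1-\rho}{1-\alpha}(I-H)\Big), \tag{3}$$
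with $\mu$ independent of the design. The fixed number $\rho\in(0,1)$ is the share of baseline variation explained by the covariates. For stratum indicators, (3) is a linear-in-means model with a constant direct effect, and $\Gamma$ has row and column sums at most $3\max_k|\theta_k|$.

Define the risk of a procedure and the imbalance of its design by
$$\mathcal R=\sup_{|\theta_0|,|\theta_1|\le\varepsilon}\frac n4\,\mathbb E\{T-\tau(z)\}^2,\qquad \iota=\frac{\mathbb E\,z^\top Hz}{p}.$$
The expectation in $\mathcal R$ includes $\mu$, and the procedure may know $\rho$ and $\varepsilon$.

Bernoulli sampling has $\iota=1$, and with the unadjusted estimator it has $1\le\mathcal R\le1+8\varepsilon^2\alpha$. Complete randomization with equal arms has $\iota\le n/(n-1)$, and so does rerandomization on $z^\top Hz$. Exact blocking has $\iota=0$.

**Theorem 4.** *Let $\iota'=(1-\alpha\iota)/(1-\alpha)$. Every procedure satisfies*
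$$\mathcal R\ge\frac{\rho}{\iota+10\rho n/(\varepsilon p)^2}+\frac{1-\rho}{\iota'+10(1-\rho)n/\{\varepsilon(n-p)\}^2}. \tag{4}$$
*Suppose further that $\alpha\to0$.*

1. *Let $\varepsilon p/\sqrt n\to\infty$. If $\iota\le1+o(1)$, then $\mathcal R\ge1-o(1)$. If $\iota\to0$, then $\mathcal R\to\infty$.*
2. *Let $\kappa=O(\alpha)$, $\varepsilon\to0$ and $\varepsilon^4p^3/n\to\infty$. Then the infimum over all procedures is*
$$\inf\mathcal R=1-\rho+\{2+o(1)\}\sqrt{\rho(1-\rho)\,p/n}.$$
*The estimator $\hat\tau_{\rm rp}$ with $\beta=\sqrt{\rho/\{(1-\rho)\alpha\}}$ attains this expansion.*

Part 2 applies whenever $n^{1/3}\ll p\ll n$ and $\varepsilon$ decreases slowly enough. Table 1 collects the comparisons. Its second row follows from (1).

**Table 1.** Procedures under model (3), when the conditions of both parts of Theorem 4 hold.

| Design | Estimator | Bias-free | Limiting risk |
|---|---|---|---|
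| Bernoulli | $\hat\tau_{\rm unadj}$ | yes | $1$ |
| Bernoulli | $\hat\tau_{\rm adj,2}$ | no | $\infty$ |
| Bernoulli, complete or rerandomized | any | not required | at least $1$ |
| Exact blocking | any | no | $\infty$ |
| $\mathrm{RP}(\beta H)$ | $\hat\tau_{\rm rp}$ | yes | $1-\rho$ |

### 4.4 The HOIF Weights as a Riesz Representer

ZWLZ suggest studying their estimators through the design-based Riesz representation of Harshaw et al. (2022). The present design gives one such connection. Write
$$\hat\tau_{\rm adj,2}=\frac2nh^\top y,\qquad h_i=z_i-\sum_{j\ne i}H_{ij}z_j.$$
For a design with full support, the Riesz representer of $f\mapsto\mathbb E\,\partial_if$ on the space of all functions of $z$ is $\bar w_i=z_i/\{2\,\mathbb P(z_i\mid z_{-i})\}$.

**Proposition 1.** *Under $\mathrm{RP}(\kappa^{-1/2}H)$, we have $\mathbb E(\bar w-h)(\bar w-h)^\top\preceq C\sqrt\kappa\,I$.*

To leading order, the HOIF weights are thus the inverse probability weights of a deliberately imbalanced experiment. The remainder has little effect on the variance under the sharp null, but it is needed for unbiasedness.

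## 5 Concluding Remarks

An experiment can be robust to unknown interference and still use $o(n)$ covariates efficiently. With many covariates this requires imbalance, and Theorems 3 and 4 give its cost.

The results have several limits. The choice must be made at the design stage, and we have treated only equal allocation. Theorem 2 measures error from $\tau(z)$. If spillovers modify direct effects, the mean and variability of $\tau(z)$ depend on the design, and we claim unbiasedness but not efficiency for $\mathbb E\tau(z)$. Corollary 1 does not cover strong pairwise spillovers, under which conventional intervals can fail even without adjustment (Sävje et al., 2021). Finally, the bounds match only as the leverages vanish. We have not studied moderate leverages numerically, and the optimal design when $p/n$ has a positive limit remains open.

## Appendix A: Proof of the Lemma in Section 3

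We use throughout the identities
$$\mathbb E(w_i\mid v)=0,\qquad w_iz_i=1-\psi_iw_i,\qquad \mathbb E(w_i^2\mid v)=\frac1{1-\psi_i^2}\le\frac{16}7, \tag{5}$$
and the bounds $|w_i|\le4$, $|w_i-z_i|\le4|\psi_i|$ and $0\le1-\psi_i'\le\mathbb 1\{|v_i|>1/2\}\le16v_i^4$.

**Proof of Lemma 1.** Write $K=LL^\top$ and $v=Lb$ with $b\sim N(0,I)$. Given $z$, the density of $b$ is
$$q(b)\propto\exp\Big\{-\tfrac12\|b\|^2+\sum_i\ell_i(v_i)\Big\},\qquad \ell_i(x)=\log\{1+z_i\psi(x)\}.$$
Since $\ell_i'(v_i)=\psi_i'w_i$, we have $S=L\nabla\log q$. The density $q$ has Gaussian tails and $\nabla\log q$ is Lipschitz. Integration by parts therefore gives $\mathbb E(\nabla\log q\mid z)=0$ and
$$\mathbb E\{\nabla\log q\,(\nabla\log q)^\top\mid z\}=I+L^\top\mathbb E\big[\operatorname{diag}\{-\ell_i''(v_i)\}\mid z\big]L .$$

It remains to show that $-\ell_i''=(\psi'w_i)^2-\psi''w_i\le4$ almost everywhere. By symmetry take $x\ge0$, where $-2\le\psi''\le0$.

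If $z_i=1$, then $0<w_i\le1$, and the expression is at most $3$.

If $z_i=-1$, then $\psi''w_i\ge0$, so it suffices to show $\psi'/(1-\psi)\le2$. This is clear for $x\le1/2$ and for $x\ge1$. For $x=1-u$ in between, the ratio is $2u/(1/4+u^2)\le2$. ∎

## Appendix B: Proofs of the Results in Section 4

Lemmas 2 and 3, and the standard inequalities used below, are stated in Appendix C.

### B.1 Proofs for Section 4.1

**Proof of Theorem 1.** By (5),
$$w^\top y-\sum_id_i=\sum_iw_i(m_i-\psi_id_i). \tag{6}$$
The $i$th term on the right has mean zero given $(v,z_{-i})$. The vector $\lambda$ is a function of $z$, so Lemma 1 gives $\mathbb E\,S^\top\lambda=0$. This proves part 1. Part 2 follows by conditioning on $z$ in $\mathbb E\{S^\top(\lambda-\lambda_0)\}^2$. ∎

For later use, when $K=\beta H$ with $\beta\ge1$ and $f$ is a vector-valued function of $z$, Lemma 1 gives
$$\mathbb E(S^\top f/\beta)^2\le5\,\mathbb E\|Hf\|^2. \tag{7}$$

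**Proof of Theorem 2.** Put $\eta=\sqrt{\beta\kappa}\le1$. Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on $[-1,1]$, independent of $v$. Set
$$z_i=\operatorname{sign}(\psi_i-\zeta_i),\qquad z_i^0=\operatorname{sign}(-\zeta_i),\qquad \delta_i=\mathbb 1\{z_i\ne z_i^0\}.$$
Then $\mathbb E(\delta_i\mid v)=|\psi_i|/2$ and $|w_i-z_i^0|\le4|\psi_i|+2\delta_i$. Hence
$$\mathbb E\psi_i^2\le\eta,\qquad \mathbb E\delta_i\le\eta,\qquad \mathbb E(w_i-z_i^0)^2\le C\eta. \tag{8}$$

Assumption 1 implies $\|\Gamma\|_{\rm op}\le\gamma$. Changing one coordinate at a time gives $|y_i(z)-y_i(z^0)|\le2(\Gamma\delta)_i$, and the same bound holds for $m_i$. In particular,
$$\mathbb E\|y(z)-y(z^0)\|^2\le4\,\mathbb E\|\Gamma\delta\|^2\le4\gamma^2n\eta. \tag{9}$$

Let $\tilde m_i=m_i-\mu_i$, $e=(I-H)\mu$ and $g=H\mu$. By (6), the difference of the two errors, multiplied by $n/2$, equals $D_1+D_2-D_3$, where
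$$D_1=(w-z^0)^\top e+\{(1-\psi')\circ w\}^\top g+v^\top g/\beta,$$
$$D_2=\sum_if_i,\qquad f_i=w_i\{\tilde m_i(z)-\psi_id_i(z)\}-z_i^0\tilde m_i(z^0),$$
$$D_3=S^\top\{y(z)-\mu\}/\beta .$$

*The term $D_1$.* Given $v$, its first two parts are sums of independent centered variables. The third has variance $\|g\|^2/\beta$. By (8) and $\mathbb Ev_i^4\le3\eta^4$, we get $\mathbb ED_1^2\le C(\eta+1/\beta)B^2n$.

*The term $D_3$.* The matrix $J_{ij}=\partial_jy_i$ has operator norm at most $\gamma$. The Poincaré inequality on the cube gives
$$\mathbb E_0\|H(y-\mu)\|^2\le\mathbb E_0\|HJ\|_F^2\le p\gamma^2\le n\eta\gamma^2.$$
Together with (7) and (9), this yields $\mathbb ED_3^2\le C\gamma^2n\eta$.

*The term $D_2$.* We apply Lemma 3 to the $\zeta_i$, given $v$. Since $\mathbb E_0m_i=\mu_i$, we have $|\tilde m_i|\le2\gamma$. Also $|d_i|\le\gamma$. Thus
$$|f_i|\le2\gamma|w_i-z_i^0|+4\gamma|\psi_i|+2(\Gamma\delta)_i,$$
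and $\sum_i\mathbb Ef_i^2\le C\gamma^2n\eta$.

For $j\ne i$, the variable $f_i$ is the sum of a term free of $\zeta_j$ and
$$f_{ij}=w_iz_j\{\partial_j\tilde m_i(z)-\psi_i\partial_jd_i(z)\}-z_i^0z_j^0\,\partial_j\tilde m_i(z^0).$$
Therefore $\mathbb E(f_i-\mathbb E_jf_i)^2\le\mathbb Ef_{ij}^2$. Both $|\partial_j\tilde m_i|$ and $|\partial_jd_i|$ are at most $\Gamma_{ij}$, so
$$|f_{ij}|\le\Gamma_{ij}\big(|w_i-z_i^0|+2\delta_j+4|\psi_i|\big)+\Delta_{ij},\qquad \Delta_{ij}=|\partial_j\tilde m_i(z)-\partial_j\tilde m_i(z^0)|.$$
We have both $\Delta_{ij}\le2\Gamma_{ij}$ and $\Delta_{ij}\le2(\Gamma\delta)_i$. Multiplying these bounds gives
$$\sum_{i\ne j}\Delta_{ij}^2\le4\gamma\sum_i(\Gamma\delta)_i\le4\gamma^2\sum_k\delta_k.$$
Since $\sum_{i,j}\Gamma_{ij}^2\le n\gamma^2$, (8) now gives $\sum_{i\ne j}\mathbb Ef_{ij}^2\le C\gamma^2n\eta$. Hence $\mathbb ED_2^2\le C\gamma^2n\eta$, which proves the inequality.

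Finally,
$$\frac n2\{\tilde\tau-\tau(z^0)\}=e^\top z^0+\sum_iz_i^0\tilde m_i(z^0). \tag{10}$$
By Lemma 3 and the Poincaré inequality, the last sum has second moment at most $2\sum_{i\ne j}\Gamma_{ij}^2$. The oracle's mean squared error is thus $O(1/n)$, and the last claim follows from the triangle inequality in $L_2$. ∎

**Proof of Corollary 1.** The last sum in (10) is $o_{\mathbb P}(\sqrt n)$. Lindeberg's theorem for $e^\top z^0$, together with Theorem 2, gives the normal limit.

Let $\bar d=\mathbb E_0d$. The Poincaré inequality applied to each $y_i$ given $z_i$ yields
$$\mathbb E\|y(z^0)-\mu-\bar d\circ z^0\|^2\le\sum_{i\ne j}\Gamma_{ij}^2=o(n).$$
Put $x=y(z)-\hat\tau_{\rm rp}z/2$. By (8), (9) and $\hat\tau_{\rm rp}=O_{\mathbb P}(1)$,
$$\|x-\mu-\bar d\circ z^0+\hat\tau_{\rm rp}z^0/2\|=o_{\mathbb P}(\sqrt n).$$
Both $e^\top(\bar d\circ z^0)$ and $e^\top z^0$ are $O_{\mathbb P}(\sqrt n)$. Hence $\|(I-H)x\|\ge e^\top x/\|e\|=\|e\|+o_{\mathbb P}(\sqrt n)$. ∎

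### B.2 Proof for Section 4.2

**Proof of Theorem 3.** *Part 1.* We use the inequality of Chapman and Robbins (1951). Fix $a,b\in\mathbb R^n$ and $t>0$, and let $\Omega=aa^\top+tI$. Draw $\mu\sim N(0,\Omega)$ independently of the design. Let $Q_\theta$ be the law of
$$\big(z,\ \omega,\ \mu+\theta a\,b^\top z\big).$$
Since $a^\top\Omega^{-1}a\le1$, the likelihood ratio $L_\theta=dQ_\theta/dQ_0$ satisfies
$$\mathbb E_{Q_0}L_\theta^2\le\mathbb E\exp\{\theta^2(b^\top z)^2\}.$$

Put $T'=nT/2$. Because the procedure attains $V$, we have $\mathbb E_{Q_0}T'^2\le\operatorname{tr}(V\Omega)$. So $T'$ is integrable under $Q_\theta$, and unbiasedness gives $\mathbb E_{Q_\theta}T'=\theta a^\top b$. By Cauchy–Schwarz,
$$\theta^2(a^\top b)^2=\{\mathbb E_{Q_0}T'(L_\theta-1)\}^2\le\operatorname{tr}(V\Omega)\big[\mathbb E\exp\{\theta^2(b^\top z)^2\}-1\big].$$
Divide by $\theta^2$, let $\theta\to0$, and then let $t\to0$. This gives
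$$(a^\top b)^2\le(a^\top Va)(b^\top\Sigma b).$$
Taking $a=b$ shows that $\Sigma\succ0$. Taking $b=\Sigma^{-1}a$ shows that $V\succeq\Sigma^{-1}$.

*Part 2.* If a bias-free procedure attains $V+rI$, part 1 gives $(V+rI)^{-1}\preceq\Sigma$. Since $\Sigma_{ii}=1$, it follows that $r\ge r(V)$.

Conversely, take $r\in(0,1]$ such that $M=(V+rI)^{-1}$ has diagonal entries at most $1$. The value $r=1$ always qualifies. Set
$$K=M-\frac{I}{1+r},\qquad \lambda=(V+rI)y .$$
Then $K\succeq0$ because $V\preceq I$, and $K_{ii}\le r$. The estimator $\hat\tau(\lambda)$ is bias-free by Theorem 1.

Under the sharp null, $e=\mu-K\lambda=\lambda/(1+r)$. Both $e$ and $K\lambda$ have norm at most $\|\mu\|$. By Lemma 2,
$$\frac{n^2}4\mathbb E\hat\tau(\lambda)^2\le\frac{\|\lambda\|^2}{1+r}+\lambda^\top K\lambda+Cr^2\|\mu\|^2=\mu^\top(V+rI)\mu+Cr^2\|\mu\|^2 .$$
Now take the infimum over $r$.

*Part 3.* For $V=I-H$, the $i$th constraint defining $r(V)$ is
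$$\frac{H_{ii}}r+\frac{1-H_{ii}}{1+r}\le1,$$
which is equivalent to $H_{ii}\le r^2$. So $r(I-H)=\sqrt\kappa$. Lemma 2 with $K=\beta H$ and $\lambda=\mu/\beta$ shows that $\hat\tau_{\rm rp}$ attains
$$(1+\beta\kappa)(I-H)+H/\beta+C\beta^2\kappa^2I.$$
At $\beta=\kappa^{-1/2}$, this equals $I-H+(\sqrt\kappa+C\kappa)I$. ∎

### B.3 Proof for Section 4.3

**Proof of Theorem 4.** *The bound (4).* Here $\tau=2\{p\theta_1+(n-p)\theta_0\}/n$. Give $\theta_0$ and $\theta_1$ independent priors with density $\frac{15}{16\varepsilon}(1-\theta^2/\varepsilon^2)^2$ on $[-\varepsilon,\varepsilon]$. This density has Fisher information $10/\varepsilon^2$.

Given $(z,\omega)$, the vectors $Hy$ and $(I-H)y$ are independent Gaussian shift experiments for $\theta_1$ and $\theta_0$. Their Fisher informations are
$$\frac\alpha\rho\|Hz\|^2\qquad\text{and}\qquad\frac{1-\alpha}{1-\rho}\|(I-H)z\|^2 .$$
The posterior is a product, so
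$$\mathcal R\ge\frac{p^2}n\,\mathbb E\operatorname{var}(\theta_1\mid\text{data})+\frac{(n-p)^2}n\,\mathbb E\operatorname{var}(\theta_0\mid\text{data}).$$
Apply the van Trees inequality given $(z,\omega)$, and then Jensen's inequality. Since $\mathbb E\|Hz\|^2=\iota p$ and $\mathbb E\|(I-H)z\|^2=\iota'(n-p)$, this gives (4).

*Part 1.* This follows from (4) and $\iota'\le1/(1-\alpha)$.

*Part 2, lower bound.* Let $x$ and $x'$ be the two denominators in (4). For $p\le n/2$,
$$\alpha x+(1-\alpha)x'\le1+\frac{10}{\varepsilon^2p}.$$
By Cauchy–Schwarz,
$$\mathcal R\ge\frac{\big\{\sqrt{\rho\alpha}+\sqrt{(1-\rho)(1-\alpha)}\big\}^2}{1+10/(\varepsilon^2p)} .$$
The numerator is $1-\rho+2\sqrt{\rho(1-\rho)\alpha}+O(\alpha)$. By assumption, $1/(\varepsilon^2p)=o(\sqrt\alpha)$.

*Part 2, upper bound.* The stated $\beta$ lies in $[1,1/\kappa]$ for large $n$. Since $S=HS$,
$$\frac n2(\hat\tau_{\rm rp}-\tau)=(w-S/\beta)^\top\mu+W,$$
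where
$$W=\theta_0(w^\top z-n)+(\theta_1-\theta_0)(w^\top Hz-p)-\theta_1S^\top z/\beta .$$
The two summands are uncorrelated, because $\mu$ is centered and independent of $(z,v)$. Averaging Lemma 2 over $\mu$ gives
$$\frac1n\mathbb E\{(w-S/\beta)^\top\mu\}^2\le1-\rho+\frac{(1-\rho)\alpha\beta}{1-\alpha}+\frac\rho\beta+C\beta^2\kappa^2=1-\rho+2\sqrt{\rho(1-\rho)\alpha}+O(\alpha).$$

To bound $W$, condition on $v$ to get $\mathbb E\|Hz\|^2\le p+\mathbb E\|v\|^2\le2\beta p$. Each of the three variables in $W$ then has second moment at most $C\beta p$:

- For $w^\top z-n=-\sum_i\psi_iw_i$, use (5).
- For $S^\top z/\beta$, use (7).
- For the middle one, write $w^\top Hz-p=\sum_iw_iu_i$ with $u_i=(Hz)_i-H_{ii}(z_i+\psi_i)$, which does not depend on $z_i$. Lemma 3, given $v$, bounds the second moment by $\frac{16}7\big(\mathbb E\|u\|^2+\sum_{i\ne j}H_{ij}^2\big)\le C\beta p$.

Hence $\mathbb EW^2/n\le C\varepsilon^2\beta\alpha=o(\sqrt\alpha)$, uniformly in $(\theta_0,\theta_1)$. ∎

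### B.4 Proof for Section 4.4

**Proof of Proposition 1.** Let $\beta=\kappa^{-1/2}$. Bayes' rule gives $\mathbb E(w_i\mid z)=\bar w_i$. By Lemma 1, $\bar w-h=\mathbb E(w-S/\beta-h\mid z)$.

Fix $\mu$, and let $e=(I-H)\mu$ and $g=H\mu$. Using $w_i-z_i=\psi_i^2w_i-\psi_i$ and $e^\top v=0$,
$$\mu^\top(w-S/\beta-h)=\sum_iw_i\{\psi_i^2e_i+(1-\psi_i')g_i\}+\sum_ie_i(v_i-\psi_i)+\frac{v^\top g}\beta-\sum_iH_{ii}\mu_iz_i .$$
The second moments of the four terms are at most $\|\mu\|^2$ times
$$C\beta^2\kappa^2,\qquad C\beta^3\kappa^2,\qquad 1/\beta,\qquad (1+\beta)\kappa^2,$$
respectively. The first bound uses conditional independence given $v$. The second uses the Gaussian Poincaré inequality and the oddness of $\psi$. The fourth uses both. Each is at most $C\sqrt\kappa$, and the conditional Jensen inequality completes the proof. ∎

## Appendix C: Preparatory Technical Results

We use three standard inequalities. The first two are in Boucheron et al. (2013, Chapter 3), and the third is in Gill and Levit (1995).

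- **Poincaré on the cube.** $\operatorname{var}_0f\le\sum_j\mathbb E_0(\partial_jf)^2$.
- **Gaussian Poincaré.** For $v\sim N(0,K)$ and Lipschitz $f$, $\operatorname{var}f(v)\le\mathbb E(\nabla f^\top K\nabla f)$.
- **Van Trees.** Let a prior density on an interval be absolutely continuous, vanish at the endpoints and have Fisher information $I_0$. In a Gaussian shift experiment with information $I_1$, the expected posterior variance is at least $1/(I_0+I_1)$.

**Lemma 2.** *Fix $\mu,\lambda\in\mathbb R^n$, and put $g=K\lambda$, $e=\mu-g$ and $s=\max_iK_{ii}$. Under $\mathrm{RP}(K)$,*
$$\mathbb E(w^\top\mu-S^\top\lambda)^2\le\sum_i(1+K_{ii})e_i^2+\lambda^\top K\lambda+Cs^2(\|e\|^2+\|g\|^2).$$

**Proof.** The variable equals $\sum_iw_i\{e_i+(1-\psi_i')g_i\}+v^\top\lambda$. Conditioning on $v$ shows that its second moment is
$$\sum_i\mathbb E\,\frac{\{e_i+(1-\psi_i')g_i\}^2}{1-\psi_i^2}+\lambda^\top K\lambda .$$
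The numerator is at most $e_i^2+16v_i^4(e_i^2+2g_i^2)$. Also
$$(1-\psi_i^2)^{-1}\le\min\{16/7,\ 1+v_i^2+16v_i^4/7\}.$$
Now use $\mathbb Ev_i^2=K_{ii}$ and $\mathbb Ev_i^4\le3s^2$. ∎

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_n$ be independent, and let $\mathbb E_j$ integrate out $\zeta_j$ for $j=1,\dots,n$. If $f_1,\dots,f_n$ are square-integrable functions of these variables with $\mathbb E_if_i=0$, then*
$$\mathbb E\Big(\sum_if_i\Big)^2\le\sum_i\mathbb Ef_i^2+\sum_{i\ne j}\mathbb E(f_i-\mathbb E_jf_i)^2 .$$

**Proof.** The operators $\mathbb E_j$ are commuting orthogonal projections. For $i\ne j$, it follows that
$$\mathbb Ef_if_j=\mathbb E(f_i-\mathbb E_jf_i)(f_j-\mathbb E_if_j).$$
Apply $ab\le(a^2+b^2)/2$ and sum. ∎

## References

Assaraf, R. and Caffarel, M. (1999). Zero-variance principle for Monte Carlo algorithms. *Phys. Rev. Lett.* 83.

Baird, S., Bohren, J. A., McIntosh, C. and Özler, B. (2018). Optimal design of experiments in the presence of interference. *Rev. Econ. Stat.* 100.

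Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chang, H., Middleton, J. A. and Aronow, P. M. (2024). Exact bias correction for linear adjustment of randomized controlled trials. *Econometrica* 92.

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* 22.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Harshaw, C., Sävje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *J. Amer. Statist. Assoc.* 119.

Harshaw, C., Sävje, F. and Wang, Y. (2022). A design-based Riesz representation framework for randomized experiments. arXiv:2210.08698.

Hu, Y., Li, S. and Wager, S. (2022). Average direct and indirect causal effects under interference. *Biometrika* 109.

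Hudgens, M. G. and Halloran, M. E. (2008). Toward causal inference with interference. *J. Amer. Statist. Assoc.* 103.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: reexamining Freedman's critique. *Ann. Appl. Stat.* 7.

Lu, X., Wang, Y. and Zhang, Z. (2024). Adjusting auxiliary variables under approximate neighborhood interference. arXiv preprint.

Lu, X., Yang, F. and Wang, Y. (2025). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. *Ann. Statist.* 53. arXiv:2309.02073.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Sävje, F., Aronow, P. M. and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. *Ann. Statist.* 49.

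Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.

Swaminathan, A., Krishnamurthy, A., Agarwal, A., Dudík, M., Langford, J., Jose, D. and Zitouni, I. (2017). Off-policy evaluation for slate recommendation. *NeurIPS* 30.

Viviano, D. and Rudder, J. (2020). Policy design in experiments with unknown interference. arXiv:2011.08174.

Wager, S. and Xu, K. (2021). Experimenting in equilibrium. *Management Science* 67.

Yu, H., Zhao, A. and Liu, H. (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.

Yuan, Z., Li, X. and Li, S. (2026). Rerandomization under interference. arXiv:2609.33730.

Zhao, S., Wang, X., Liu, L. and Zhang, X. (2024). Covariate adjustment in randomized experiments motivated by higher-order influence functions. arXiv:2411.08491.
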